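\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\law}{\mathsf{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf{T}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{What Two Bayesian Agents Learn from Posterior Samples:\\ The Exact Limit for Every Positive Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
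\begin{document}
\maketitle

\begin{abstract}
Bayesian agents who exchange samples from their posteriors are known to learn the pooled posterior when their signals are conditionally independent. With dependent signals they can agree without learning, and the outcome is no longer determined by the fact that they agree.

We determine the outcome for two agents who speak in random turns, for every strictly positive joint law of a finite state and finite signals. No independence or genericity is assumed. Identify two values of a signal if no conversation ever gives them different posteriors. We prove that both agents converge, almost surely and exponentially fast, to the posterior given the two identified signals. As a consequence, exchanging samples is in the limit always at least as informative as announcing posteriors exactly, and sometimes strictly more informative. For a binary state it is optimal among all protocols in which messages depend on signals only through current posteriors, and the limit is computed by a simple partition refinement. Taking turns matters: with simultaneous messages the conclusion fails on an open set of priors.
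\end{abstract}

\section{Introduction}\label{sec:intro}

What can two agents find out by exchanging opinions?

By the work of Aumann \cite{Aum76} and Geanakoplos and Polemarchakis \cite{GP82}, agents with a common prior who keep announcing their posteriors end up agreeing, and Aaronson \cite{Aar05} showed that approximate agreement comes quickly. The agreement can be a \emph{false consensus}. If each agent holds an independent fair bit and the question is whether the bits are equal, then both announce $1/2$ forever, although together they know the answer.

The usual remedy is a hypothesis on the signals under which false consensus does not exist. Examples are conditional independence \cite{MST11,KS22}, additivity and separability \cite{DS99,Ost12}, threshold structure \cite{FFPS05} and substitutability \cite{FNW21}. Without such a hypothesis, exact announcements still succeed for generic finite structures \cite{GP82}, because a real number then encodes the speaker's whole signal.

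Motivated by probability matching in psychology and by language models, Deshpande, Mossel and Sohn \cite{DMS22} studied agents who report only a \emph{sample} from their posterior. They proved that on every connected network these agents learn the pooled posterior, provided that the signals are conditionally independent and mildly regular. Their proof also works by showing that there is no false consensus to reach.

When false consensus does exist, sampling looks particularly exposed to it. Information leaks out gradually, at a speed set by the current disagreement, and the disagreement might fade first. Something similar happens in the confounded learning of Smith and S{\o}rensen \cite{SS00}. We show that for two agents who take turns it never happens. If two values of a signal can be separated by some conversation, however long and however slightly, then the limiting posterior takes full account of the difference between them. This holds for every positive prior, including the symmetric and degenerate ones on which exact announcements fail. On some of these, samples do strictly better than the posteriors they are drawn from.

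\subsection{Communicating LLMs with overlapping data}

In \cite{DMS22} two language models are idealized as Bayesian agents whose signals are their training data. Conditional independence then asks for independent corpora. Real corpora overlap, and one may hold the key to facts in the other. Within the same idealization, our results say that arbitrary dependence is harmless, provided that both models know the joint law, remember the conversation and answer one at a time. The only differences in the data that go unused are those that could never affect an answer.

\section{Models and main results}\label{sec:model}

Section \ref{subsec:model} defines the model and identifies the limit. Section \ref{subsec:opt} compares this limit with other forms of communication. Section \ref{subsec:sim} treats simultaneous messages.

\subsection{The sampling model with dependent signals}\label{subsec:model}

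The state $\theta$ and the private signals $S_1,S_2$ take values in finite sets $\Theta,\cS_1,\cS_2$. Their joint law $p$ is commonly known. Our only assumption on it is
\begin{equation}\label{eq:pos}
p(y,a,c)>0\qquad\text{for all }y\in\Theta,\ a\in\cS_1,\ c\in\cS_2 .
\end{equation}
We call the values of the signals \emph{types}, and we write $\rho(a,c)=\sum_y p(y,a,c)$. The \emph{pooled posterior} is $\law(\theta\mid S_1,S_2)$.

At each time $t\ge1$ an independent, fair, public coin selects a speaker $i_t\in\{1,2\}$, who announces a fresh sample $Y_t\sim\nu_{i_t}(t-1)$. Here
\[
\cF_t=\sigma\big((i_s,Y_s)_{s\le t}\big),\qquad \nu_i(t)=\law(\theta\mid S_i,\cF_t).
\]
This is the model of \cite{DMS22} on a single edge, with agents who speak asynchronously and remember their own messages. By \eqref{eq:pos}, every finite history is possible under every pair of types.

\begin{defn}[Indistinguishable types]
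Two types of agent $i$ are \emph{indistinguishable} if they have the same posterior on $\theta$ after every finite history. We write $[S_i]$ for the class of $S_i$, and
\[
\nu^*=\law\big(\theta\mid [S_1],[S_2]\big).
\]
\end{defn}

Indistinguishable types behave identically, so the agents cannot learn more than $\nu^*$. Our main result is that they never learn less.

\begin{thm}\label{thm:main}
For every $p$ satisfying \eqref{eq:pos}, both $\nu_1(t)$ and $\nu_2(t)$ converge to $\nu^*$ almost surely. Moreover, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log|\nu_i(t)-\nu^*|<0,\qquad i=1,2.
\]
\end{thm}

Looking only at the empty history gives the following.

\begin{cor}\label{cor}
Suppose that the pooled posterior is a function of $\law(\theta\mid S_1)$ and $\law(\theta\mid S_2)$. Then both agents learn it almost surely. In particular they do so whenever distinct types of each agent have distinct initial posteriors, whatever the dependence between the signals.
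\end{cor}

Conditionally independent signals also satisfy the hypothesis of Corollary \ref{cor}.

Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. The noise vanishes at a false consensus, so nonconvergence theorems that need nondegenerate noise, such as \cite{Pem90}, do not apply. Linearization is not enough either, because the types that are being ruled out contribute contracting directions. We instead linearize the action of the updates on an ideal of rational functions, and show that this action expands every vector. That argument needs every vanishing weight to vanish exponentially fast, which we prove by a separate martingale argument.

\subsection{Optimality of sampling}\label{subsec:opt}

\begin{defn}[Belief protocol]
In a \emph{belief protocol}, at each time a speaker is chosen using the public history and public coins. She sends one of countably many messages, with a law that depends only on the public history and on her current posterior on $\theta$.
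\end{defn}

Exact announcements, myopically optimal actions, rounded or noisy forecasts, and exact or approximate samples are all belief protocols.

Let $f$ and $g$ be nonzero nonnegative vectors indexed by $\cS_1$ and $\cS_2$. Set
\begin{equation}\label{eq:m}
m_1(y\mid a;g)=\frac{\sum_c p(y,a,c)g(c)}{\sum_c\rho(a,c)g(c)},\qquad
m_2(y\mid c;f)=\frac{\sum_a p(y,a,c)f(a)}{\sum_a\rho(a,c)f(a)} .
\end{equation}
Thus $m_1(\cdot\mid a;g)$ is the posterior of type $a$ after news about $S_2$ with likelihood $g$. Call a pair of partitions of $\cS_1$ and $\cS_2$ \emph{stable} if $a\mapsto m_1(\cdot\mid a;g)$ is constant on blocks whenever $g$ is, and likewise for $m_2$ and $f$.

\begin{thm}\label{thm:opt}
Assume \eqref{eq:pos}. Consider either
\begin{enumerate}
\item[(i)] exact announcement of posteriors, in any order, with $\Theta$ arbitrary; or
\item[(ii)] any belief protocol, with $|\Theta|=2$.
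\end{enumerate}
Then each agent's posterior at each time is a conditional expectation of $\nu^*$. Hence, in every decision problem about $\theta$, its expected payoff is at most that of the limiting posterior of the sampling model.

If $|\Theta|=2$, the indistinguishability classes form the coarsest stable pair of partitions.
\end{thm}

For a binary state this makes $\nu^*$ computable in polynomial time. Start from the trivial partitions, and repeatedly split blocks by separating types whose posteriors differ for some block-constant likelihood. Each test asks whether an explicit quadratic form vanishes. Every stable pair refines every stage, and the procedure stops at a stable pair.

\begin{eg}[Samples beat exact announcements]\label{eg}
Let $S_1\in\{1,2\}$ and $S_2\in\{1,2,3,4\}$ be independent and uniform. Let $\theta\in\{0,1\}$, with
\[
\big(\P(\theta=1\mid S_1=a,S_2=c)\big)_{a,c}=
\begin{pmatrix}0.9&0.1&0.9&0.1\\0.1&0.9&0.5&0.5\end{pmatrix}.
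\]
The initial posteriors are $(0.5,0.5)$ for agent 1 and $(0.5,0.5,0.7,0.3)$ for agent 2. Suppose that $S_2\in\{1,2\}$. Under exact announcements, agent 2 reveals this event and nothing else. Both agents then say $0.5$ forever, whatever the order of speaking.

In the sampling model, if agent 2 first says $1$, the posteriors of agent 1 become $(0.58,0.5)$. If agent 1 then says $1$, types $1$ and $2$ of agent 2 have different posteriors. So all types are distinguishable, and by Theorem \ref{thm:main} the agents learn the pooled posterior almost surely.
\end{eg}

\subsection{Simultaneous sampling}\label{subsec:sim}

Suppose instead that in each round both agents announce conditionally independent samples at once, still remembering the whole conversation.

\begin{prop}\label{prop:sim}
Let $|\Theta|=|\cS_1|=|\cS_2|=2$ and $\eps>0$. There is a nonempty open set of laws $p$ with the following properties. The pooled posterior always gives some state mass at least $1-\eps$. Yet under simultaneous sampling, with probability at least $1-\eps$, both posteriors converge to within $\eps$ of the uniform distribution.
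\end{prop}

Almost every law in this set satisfies the hypothesis of Corollary \ref{cor}, so the failure is caused by the timing.

\section{Proofs}\label{sec:proof}

Section \ref{subsec:weights} describes the dynamics. Section \ref{subsec:pfmain} deduces Theorem \ref{thm:main} from two propositions, which are proved in Sections \ref{subsec:unstable} and \ref{subsec:neutral}. Section \ref{subsec:pfopt} proves the other results. Three general lemmas are proved in Appendix \ref{app}. We write $|\cdot|$ for the Euclidean norm and $\Delta X_s=X_{s+1}-X_s$.

\subsection{Weights and reduced models}\label{subsec:weights}

Let $\cD$ be the set of pairs $z=(f,g)$ of nonzero nonnegative vectors. For a letter $\sigma=(i,y)$ define $T_\sigma:\cD\to\cD$ by
\begin{equation}\label{eq:T}
T_{1,y}(f,g)=\big(f\,m_1(y\mid\cdot\,;g),\ g\big),\qquad
T_{2,y}(f,g)=\big(f,\ g\,m_2(y\mid\cdot\,;f)\big),
\end{equation}
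with coordinatewise products. Let $z_0=(\mathbf 1,\mathbf 1)$ and $z_t=(f_t,g_t)=T_{i_t,Y_t}z_{t-1}$. By Bayes' rule, the law of $(\theta,S_1,S_2)$ given $\cF_t$ is proportional to $p(y,a,c)f_t(a)g_t(c)$, so the agents' posteriors are given by \eqref{eq:m}. We call $f_t(a)$ and $g_t(c)$ \emph{weights}.

The multipliers in \eqref{eq:T} are bounded away from zero, and they do not depend on the vector that they multiply. Hence each $T_\sigma$ is a bijection of $\cD$ with a rational inverse. Let $\cO$ be the set of points reached from $z_0$ by finite words.

On $\cO$, both weights and posteriors are constant on indistinguishability classes. Replacing $S_i$ by $[S_i]$ therefore changes neither the posteriors nor the law of the conversation. The resulting model is \emph{reduced}, meaning that all its types are distinguishable.

\begin{lemma}\label{lem:indep}
In a reduced model, no nonzero linear form in $f$ vanishes on $\cO$. If $|\Theta|=2$, no nonzero quadratic form in $f$ does. The same holds for $g$.
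\end{lemma}

\begin{proof}
Let $Z$ be the set of strictly positive points annihilated by every polynomial that vanishes on $\cO$. Clearing denominators shows that $T_\sigma Z\subseteq Z$. For real $s$, define $T_\sigma^s$ by raising the multipliers to the power $s$. If $z\in Z$ and $P$ vanishes on $\cO$, then $P(T^s_\sigma z)$ is a linear combination of real exponentials in $s$. It vanishes on $\N$, hence identically. So $T_\sigma^sZ\subseteq Z$.

For each pair $a\ne a'$ choose a word that distinguishes them. Concatenate these words, give each letter its own real exponent, and apply the result to $z_0$. This is a real-analytic map $\R^k\to Z$. Each pair is distinguished at some point of its image, and hence for a dense open set of exponents. So there is $(f,g)\in Z$ at which the vectors $m_a=m_1(\cdot\mid a;g)$ are pairwise distinct.

If a linear form $\ell$ vanishes on $\cO$, then $\sum_a\ell(a)f(a)\prod_ym_a(y)^{k_y}=0$ for all $k\in\N^\Theta$. Distinct characters of $\N^\Theta$ are linearly independent, so $\ell=0$. For a quadratic form the characters come from the products $m_am_{a'}$. If $|\Theta|=2$ these are distinct for distinct unordered pairs, because $xx'$ and $(1-x)(1-x')$ determine $\{x,x'\}$.
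\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:pfmain}

We may assume that the model is reduced, so that $\nu^*$ is the pooled posterior. We first pass to independent messages, using a standard fact.

\begin{lemma}\label{lem:prod}
Let $X_t$ be a positive martingale whose ratios $X_{t+1}/X_t$ lie in a fixed compact subset of $(0,\infty)$. Let $V_t$ be the sum of the conditional variances of the first $t$ ratios. Almost surely, $X_\infty>0$ if and only if $V_\infty<\infty$, and $X_t$ decays exponentially if $\liminf V_t/t>0$.
\end{lemma}

Condition on $(S_1,S_2)=(a_0,c_0)$. The coordinates of $\bar f_t=f_t/f_t(a_0)$ and $\bar g_t=g_t/g_t(c_0)$ are then positive martingales. Let $f^*,g^*$ be their limits, with supports $A_1\ni a_0$ and $A_2\ni c_0$. By Lemma \ref{lem:prod},
\begin{equation}\label{eq:sq}
\sum_t|m_1(\cdot\mid a;g_t)-m_1(\cdot\mid a_0;g_t)|^2<\infty\qquad(a\in A_1),
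\end{equation}
and similarly for agent 2. Write $p^y$ for the matrix $p(y,\cdot,\cdot)$. It follows that at $(f^*,g^*)$ all types in $A_1$ and $A_2$ have the same posterior,
\[
q(y)=\frac{f^{*\sT}p^yg^*}{f^{*\sT}\rho g^*}.
\]
This $q$ is determined by $A=(A_1,A_2)$. Indeed, if $(f',g')$ has the same supports and common posterior $q'$, then $f^{*\sT}p^yg'/f^{*\sT}\rho g'$ equals both $q(y)$ and $q'(y)$.

Computing $f^{*\sT}(p^y-q(y)\rho)\bar g_t$ in two ways gives
\[
\sum_{a\in A_1}f^*(a)(\rho\bar g_t)(a)\big(m_1(y\mid a;g_t)-q(y)\big)
=\sum_c\bar g_t(c)(\rho^\sT f^*)(c)\big(m_2(y\mid c;f^*)-q(y)\big).
\]
The right side decays exponentially, since by Lemma \ref{lem:prod} so does $\bar g_t(c)$ whenever $m_2(\cdot\mid c;f^*)\neq q$. Together with \eqref{eq:sq} and its counterpart for agent 2, this yields
\begin{equation}\label{eq:sq2}
\sum_t|\nu_i(t)-q|^2<\infty,\qquad i=1,2.
\end{equation}

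From now on, fix one of the finitely many possible pairs $A$, with its $q$. \emph{Divide the multipliers in \eqref{eq:T} by $q(y)$}, keeping the notation $T_\sigma,f_t,g_t$. This changes $f_t$ and $g_t$ only by scalar factors. Let $\cE_A$ be the event that $z_t$ converges to a point with supports $A_1,A_2$.

Given the signals, $1/f_t(a_0)$ and $1/g_t(c_0)$ are martingales. By \eqref{eq:sq2} and Lemma \ref{lem:prod}, their limits are positive when $(f^*,g^*)$ has supports $A$. So almost surely $\cE_A$ occurs for some $A$ with $(S_1,S_2)\in A_1\times A_2$.

Let $\Q$ be the law under which the letters $(i_t,Y_t)$ are i.i.d., with $i_t$ uniform and $Y_t\sim q$ independent of $i_t$. The density of $\P$ with respect to $\Q$ on $\cF_t$ is $f_t^\sT\rho g_t$, which has a finite limit on $\cE_A$. The singular part of $\P$ is carried by the event that this limit is infinite \cite[Section 4.3]{Dur19}. Hence \emph{every $\Q$-null subset of $\cE_A$ is $\P$-null}.

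Define
\[
G^y=p^y/q(y)-\rho,\qquad u^y=G^yg,\qquad v^y=(G^y)^\sT f .
\]
The \emph{deviation} of type $a$ is $u(a)=(u^y(a))_y$. It vanishes exactly when the posterior of $a$ is $q$. The deviation $v(c)$ is defined in the same way. The letters $(1,y)$ and $(2,y)$ act respectively by
\begin{equation}\label{eq:dyn}
\Delta f=D_1G^yg,\quad D_1=\operatorname{diag}\frac{f}{\rho g};\qquad\qquad
\Delta g=D_2(G^y)^\sT f,\quad D_2=\operatorname{diag}\frac{g}{\rho^\sT f}.
\end{equation}
We have $\sum_yq(y)G^y=0$, and only one vector moves at a time. So all weights, and all products $f(a)g(c)$, are $\Q$-martingales.

Call the types in $A_1,A_2$ \emph{live} and the others \emph{dying}. A subscript $A$ denotes restriction to live types, and $B^y$ is the $A_1\times A_2$ block of $G^y$. By Lemma \ref{lem:prod},
\begin{equation}\label{eq:live}
\sum_t\big(|u_A|^2+|v_A|^2\big)<\infty\qquad\Q\text{-a.s. on }\cE_A .
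\end{equation}
Thus the limit is a \emph{rest point}: it has supports $A$, and its live deviations are zero. A dying type is \emph{neutral} at a rest point if its deviation there is zero, and \emph{strict} otherwise.

\begin{prop}\label{prop:unstable}
Suppose that the model is reduced and that some $B^y$ is nonzero. Then every rest point without neutral types has a neighborhood in which, $\Q$-almost surely, $z_t$ does not eventually stay.
\end{prop}

\begin{prop}\label{prop:neutral}
$\Q$-almost surely on $\cE_A$, the limit has no neutral type.
\end{prop}

Suppose that some $B^y\ne0$. Countably many of the neighborhoods in Proposition \ref{prop:unstable} cover the rest points without neutral types, so the two propositions give $\Q(\cE_A)=0$.

If instead all $B^y$ vanish, then the pooled posterior equals $q$ throughout $A_1\times A_2$, and the live deviations are linear combinations of dying weights. These weights decay exponentially on $\cE_A$, by Proposition \ref{prop:neutral} and Lemma \ref{lem:prod}. Both conclusions transfer to $\P$, which proves Theorem \ref{thm:main}. \qed

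\subsection{Proof of Proposition \ref{prop:unstable}}\label{subsec:unstable}

The next lemma combines Furstenberg's positivity theorem \cite{Fur63} with standard arguments from \cite{FK83,EM04}.

\begin{lemma}\label{lem:escape}
Let $\sigma_1,\sigma_2,\dots$ be i.i.d.\ with full support on a finite alphabet, and let the $M_\sigma$ be invertible matrices. Suppose that on every minimal nonzero common invariant subspace, the $M_\sigma$ are unipotent and not all the identity. Then there are $\eta_0,\alpha,C>0$ with the following property. Let $X_t$ be adapted, with $X_0\ne0$, and let $\tau$ be a stopping time such that
\[
|X_{t+1}-M_{\sigma_{t+1}}X_t|\le\eta_0|X_t|\qquad\text{for }t<\tau .
\]
Then $|X_t|\to\infty$ almost surely on $\{\tau=\infty\}$. Moreover, for each $\kappa>0$, the probability that $|X_t|\le\kappa|X_0|$ for some $t\le\tau$ is at most $C\kappa^\alpha$.
\end{lemma}

Fix a rest point $z^\circ$ without neutral types. It is fixed by every $T_\sigma$. Consider the linear map
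\begin{equation}\label{eq:Phi}
\Phi(z)=\big(B^yg_A,\ (B^y)^\sT f_A\big)_{y\in\Theta},
\end{equation}
which vanishes at $z^\circ$.

\paragraph{Step 1: an invariant ideal.}
Let $R$ be the ring of rational functions that can be written with a denominator having no zero on $\cD$. It is a localization of a polynomial ring, so it is Noetherian. Let $\mm\subset R$ be the maximal ideal of $z^\circ$. The maps $t_\sigma\varphi=\varphi\circ T_\sigma$ are automorphisms of $R$ that preserve $\mm$.

Let $I\subseteq\mm$ be the ideal generated by the coordinates of $\Phi$ and their images under all words in the $t_\sigma$. The chain $I\subseteq t_\sigma^{-1}I\subseteq t_\sigma^{-2}I\subseteq\cdots$ stabilizes, so $t_\sigma I=I$. Hence the zero set of $I$ in $\cD$ is invariant under all $T_\sigma^{\pm1}$. Since $\Phi\ne0$, Lemma \ref{lem:indep} shows that this set does not contain $z_0$. So it never contains $z_t$.

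The $t_\sigma$ act invertibly on the finite-dimensional real vector space $E=I/\mm I$. Choose $\Psi=(\psi_1,\dots,\psi_k)$ in $I$ representing a basis of $E$. By Nakayama's lemma \cite[Proposition 2.8]{AM69}, the $\psi_j$ generate $I$ after localization at $\mm$. So in a neighborhood of $z^\circ$ the zero set of $I$ is $\{\Psi=0\}$, and
\[
\Psi(T_\sigma z)=M_\sigma(z)\Psi(z)
\]
with continuous matrices $M_\sigma(z)$. The matrices $M_\sigma(z^\circ)$ give the dual action on $E^*$.

It is enough to check the hypothesis of Lemma \ref{lem:escape} for these matrices. Indeed, if $z_t$ stayed in a small neighborhood of $z^\circ$ from some time on, then $X_t=\Psi(z_t)$ would be nonzero and bounded, and the lemma shows that this has probability zero. Dualizing, we must prove:
\begin{equation}\label{eq:goal}
\text{on every irreducible quotient of $E$, the $t_\sigma$ are unipotent and not all the identity.}
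\end{equation}

\paragraph{Step 2: the possible eigenvalues.}
By the Artin--Rees lemma \cite[Corollary 10.10]{AM69}, there is $n$ with $I\cap\mm^n\subseteq\mm I$. So $E$ is a subquotient of $R/\mm^n$, the space of Taylor polynomials of degree less than $n$ at $z^\circ$.

Use as coordinates the dying weights $w_b$ and the centered live weights $x=z_A-z_A^\circ$. Modulo $\mm^2$ we have $t_\sigma w_b=L_b(\sigma)w_b$. If $b$ is a type of agent $i$, then $L_b(i,y)$ is its posterior probability of $y$ at $z^\circ$, divided by $q(y)$. For the other agent's letters, $L_b=1$. Modulo $\mm^2$ and the $w_b$, the action on $x$ is a shear by \eqref{eq:dyn}, and so it is unipotent.

Filter $R/\mm^n$ by total degree, and then by degree in $w$. The successive quotients split into invariant pieces of the form
\[
w^\kappa\cdot\{\text{homogeneous polynomials of degree $j$ in }x\},
\]
where $\kappa$ is a multi-index. On such a piece, $t_\sigma$ has the single eigenvalue $\chi_\kappa(\sigma)=\prod_bL_b(\sigma)^{\kappa_b}$. By the Jordan--H\"older theorem, each $t_\sigma$ has a single eigenvalue on each irreducible subquotient of $R/\mm^n$.

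Every dying type is strict, so Jensen's inequality gives $\E_\Q\log L_b(\sigma)<0$. Thus $\chi_\kappa\not\equiv1$ for $\kappa\neq0$. If $W$ is the invariant ideal generated by the $w_b$, we conclude that
\begin{equation}\label{eq:W}
(W+\mm^n)/\mm^n\ \text{ has no trivial composition factor.}
\end{equation}

\paragraph{Step 3: unipotence.}
Let $\bar E$ be an irreducible quotient of $E$. The coordinates of $\Phi$ and their images under words span $E$, so some coordinate $\varphi$ of $\Phi$ is nonzero in $\bar E$.

Take $\sigma=(1,y)$. The map $T_\sigma$ acts autonomously on the variables $(f_A,g)$, with unipotent linear part. So $t_\sigma$ is unipotent on Taylor polynomials in these variables. As $\varphi$ depends only on them, $(t_\sigma-1)^N\varphi\in I\cap\mm^n\subseteq\mm I$ for some $N$. The single eigenvalue of $t_\sigma$ on $\bar E$ is therefore $1$. For $\sigma=(2,y)$, use the variables $(f,g_A)$.

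\paragraph{Step 4: nontriviality.}
A trivial quotient would give a nonzero linear functional $\lambda:I\to\R$ such that
\[
\lambda(r\varphi)=r(z^\circ)\lambda(\varphi),\qquad\lambda(t_\sigma\varphi)=\lambda(\varphi)\qquad(r\in R,\ \varphi\in I).
\]
It vanishes on $I\cap\mm^n$, and hence, by \eqref{eq:W}, on $I\cap W$. Let $D$ be the live block of $D_1$. By \eqref{eq:dyn},
\[
(t_{1,y}-1)\,(B^y)^\sT f_A=(B^y)^\sT D\,B^yg_A+(\text{a vector with entries in }W).
\]
The left side and the first term on the right have entries in $I$, so the last vector has entries in $I\cap W$. Applying $\lambda$ entrywise gives
\[
(B^y)^\sT D(z^\circ)\,\beta=0,\qquad\text{where }\beta=\lambda(B^yg_A).
\]
By linearity, $\beta$ is orthogonal to $\ker(B^y)^\sT$, so it lies in the range of $B^y$. Therefore $\beta^\sT D(z^\circ)\beta=0$. Since $D(z^\circ)$ is positive definite, $\beta=0$. In the same way $\lambda((B^y)^\sT f_A)=0$. So $\lambda$ vanishes on the coordinates of $\Phi$, and hence on $I$. This contradiction proves \eqref{eq:goal}. \qed

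\subsection{Proof of Proposition \ref{prop:neutral}}\label{subsec:neutral}

A martingale that is bounded in $L^2$ at the scale of its initial value cannot tend to zero with probability close to one. We will obtain such a bound for the dying weights. The tool is the following lemma, whose constant does not depend on the diagonal matrices. It rests on the bound for scaled projections of Stewart and Todd \cite{Ste89,Tod90}.

\begin{lemma}\label{lem:L2}
Let $\cH\subset\R^d$ be finite. Let $\varphi_s$ be a martingale in $\R^d$ with deterministic $\varphi_0$, let $\tau$ be a stopping time, and let $\eta>0$. Suppose that for $s<\tau$,
\[
|\Delta\varphi_s|\le\eta,\qquad\Delta\varphi_s=D_sx_s+r_s,\qquad x_s\in\operatorname{span}\{h\in\cH:|h\cdot\varphi_s|\le\eta\},
\]
where $D_s$ is diagonal and nonnegative. Then
\begin{equation}\label{eq:L2}
\E\sum_{s<\tau}|\Delta\varphi_s|^2\le C_\cH\Big(\eta^2+\E\sum_{s<\tau}|r_s|^2\Big).
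\end{equation}
\end{lemma}

We pair it with an elementary inequality. Let $X$ be an $L^2$-bounded martingale with deterministic $X_0$, and suppose that $X_\infty=0$ outside an event of probability $\pi\le1/2$. Since $\E(X_\infty-X_0)=0$, Cauchy--Schwarz on that event gives
\begin{equation}\label{eq:CS}
|X_0|^2\le4\pi\,\E|X_\infty-X_0|^2 .
\end{equation}

\paragraph{Setup.}
Fix a nonempty set of dying types, and a rest point $z^\circ$ at which exactly these types are neutral. Let $U$ be a small open neighborhood of $z^\circ$. Let $\cT$ be the event that $z_t$ converges to a rest point in $U$ with the same neutral set. By a countable covering, it suffices to show that $\Q(\cT)=0$. Constants $C,c>0$ below may depend on $U$. In $U$, the conditional variances of $\Delta f(a)$ and $\Delta g(c)$ are comparable to $f(a)^2|u(a)|^2$ and $g(c)^2|v(c)|^2$.

Let $F$ and $H$ be the total dying weights of agents 1 and 2, and put $w=F+H$. Both $w$ and $FH$ are positive martingales that change by a bounded factor at each step. Let $e$ be the total weight of the strict types. Let $\xi$ be the vector of deviations of all live and neutral types, which is a linear function of $z$.

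On $\cT$ we have $w_s\to0$ and $\xi_s\to0$. Strict weights decay exponentially, while the multipliers of neutral weights tend to $1$, so $e_s=o(w_s)$. Together with \eqref{eq:live}, this shows that for each $\eps>0$, almost surely on $\cT$, the following hold for all large $t$ and all $s\ge t$:
\begin{equation}\label{eq:good}
z_s\in U,\qquad|\xi_s|\le\eps,\qquad e_s\le\eps w_s,\qquad\sum_{k=t}^{s}\big(|u_A|^2+|v_A|^2\big)(z_k)\le\eps .
\end{equation}
We call these the \emph{good conditions}. Each of Steps 1--3 proves another bound that holds eventually on $\cT$, and we then add it to the list.

Let $\pi_t$ be the conditional probability, given $\cF_t$, that $\cT$ fails or that a good condition fails at some $s\ge t$. By the dominated version of L\'evy's upward theorem \cite[Section 4.6]{Dur19}, $\pi_t\to0$ almost surely on $\cT$. In each step we condition on $\cF_t$ at a large time $t$ along a path in $\cT$. The stopping time $\tau$ is the first $s\ge t$ at which a good condition fails or one of the stated events occurs.

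\paragraph{Step 1: eventually $|u_A|+|v_A|\le Cw$.}
Since $|u_A|+|v_A|\le C(|\Phi|+w)$, it suffices to bound $\Phi$, and we may assume that $\Phi$ is not the zero map. Let $D_i^\circ$ be the live block of $D_i(z^\circ)$. The shears
\[
(x,x')\mapsto(x+D_1^\circ B^yx',\,x'),\qquad(x,x')\mapsto(x,\,x'+D_2^\circ(B^y)^\sT x)
\]
induce unipotent maps $M_\sigma$ on the range of $\Phi$. If $\Phi(x,x')$ is fixed by all of them, then $(B^y)^\sT D_1^\circ B^yx'=0$, so $B^yx'=0$ for all $y$. Likewise $(B^y)^\sT x=0$. So there is no nonzero common fixed vector, and Lemma \ref{lem:escape} applies. If $U$ is small, \eqref{eq:dyn} gives
\[
|\Phi(T_\sigma z)-M_\sigma\Phi(z)|\le\tfrac{\eta_0}2|\Phi(z)|+C_0w\qquad(z\in U).
\]
Suppose that $|\Phi(z_t)|\ge Kw_t$. Stop when $w_s\ge4w_t$ or $|\Phi(z_s)|\le8C_0w_t/\eta_0$. Since $\Phi$ is bounded on $U$, Lemma \ref{lem:escape} shows that $\tau<\infty$. The first event has probability at most $1/4$, and so does the second if the constant $K$ is large. Hence $\pi_t\ge1/2$, which is false for large $t$.

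\paragraph{Step 2: $|\xi|^2=o(w)$.}
Fix a large $M$. Stop when $w_s\ge Mw_t$, and put $\eta=M^{1/4}\sqrt{w_t}$. We apply Lemma \ref{lem:L2} to $f$, taking for $\cH$ the columns $h_{c,y}$ of the matrices $G^y$. Note that $h_{c,y}\cdot f=v^y(c)$, and that the letter $(1,y)$ gives
\[
\Delta f=D_1\sum_cg(c)h_{c,y}.
\]
By Step 1, before $\tau$ both $|\Delta f|$ and the live deviations are at most $CMw_t$. This is less than $\eta$ for large $t$. Put the terms with $|v^y(c)|>\eta$ into $r_s$. Only dying types contribute, so
\[
|r_s|\le\frac C\eta\sum_{c\text{ dying}}g(c)|v(c)|,\qquad
\E\sum_{t\le s<\tau}|r_s|^2\le\frac C{\eta^2}\sum_{c\text{ dying}}\E g_\tau(c)^2\le\frac{CMw_t^2}{\eta^2}.
\]
The last inequality uses $w_\tau\le CMw_t$ and $\E w_\tau\le w_t$. The lemma gives $\E|f_\tau-f_t|^2\le C\sqrt M\,w_t$. The same bound holds for $g$, and hence for $\xi$.

Outside an event of probability at most $\pi_t+1/M$, we have $\tau=\infty$ and $\xi_\infty=0$. By \eqref{eq:CS}, $\limsup|\xi_t|^2/w_t\le CM^{-1/2}$. Let $M\to\infty$, and add $|\xi_s|^2\le\eps w_s$ to the good conditions.

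\paragraph{Step 3: directions in the kernel.}
Let $x$ be a vector supported on $A_2$ such that $G^yx$ vanishes on $A_1$. We claim that
\begin{equation}\label{eq:zeta}
\zeta:=x\cdot v^y=o(w).
\end{equation}
Note that $|\zeta|\le C|v_A|$, and that $\zeta=f\cdot G^yx$ is a linear form in the dying weights.

Fix $\delta>0$, take $\eps$ much smaller than $\delta^2$, and suppose that $|\zeta_t|\ge\delta w_t$. Stop when $w_s\ge8w_t$ or $s-t\ge1/w_t$. Before $\tau$, the strict types contribute at most $C\eps w_t$ to $\zeta$. The neutral types contribute a martingale whose increments are at most $Cw_s|\xi_s|\le C\sqrt\eps\,w_t^{3/2}$. By Doob's inequality, with probability at least $1-\pi_t-1/8-C\eps/\delta^2\ge1/2$, we have $\tau-t\ge1/w_t$ and $|\zeta_s|\ge\delta w_t/2$ for all $t\le s<\tau$. Therefore
\[
\E\sum_{t\le s<\tau}|\Delta g_s|^2\ \ge\ c\,\E\sum_{t\le s<\tau}|v_A|^2\ \ge\ c\,\delta^2w_t .
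\]
Now apply Lemma \ref{lem:L2} to $g$, with $\cH$ the rows of the $G^y$ and $\eta=\sqrt{8\eps w_t}$. The jumps are at most $Cw_t\le\eta$. Rows of live and neutral types satisfy $|h\cdot g|\le|\xi|\le\eta$, and the strict rows give $|r_s|\le C\eps w_t$. So the same sum is at most $C\eps w_t$, a contradiction. This proves \eqref{eq:zeta}.

\paragraph{Step 4: the contradiction.}
Let $x_1,\dots,x_k$ be nonzero generators of the polyhedral cone
\[
\{x\ge0:\ G^yx=0\text{ on }A_1\text{ for all }y\}.
\]
Hoffman's bound \cite{Hof52} says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $g$ is within $C|u_A|$ of a combination $\sum_j\lambda_jx_j$ with $\lambda_j\ge0$. Replacing $\lambda_j$ by $(\lambda_j-C'|u_A|)_+$, for a large constant $C'$, we obtain
\begin{equation}\label{eq:dec}
g=\sum_j\lambda_jx_j+O(|u_A|),\qquad0\le\lambda_jx_j\le g .
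\end{equation}
For each $x_j$ supported on $A_2$ and each $y$, Step 3 lets us add the good condition $|x_j\cdot v^y|\le\eps w$.

Fix a large $M$, and put $\eps=M^{-2}$ and $\eta=M^{1/4}w_t$. Stop when $w_s\ge Mw_t$ or $F_sH_s\ge Mw_t^2$. Let $\varphi$ be $f$ with its live coordinates set to zero. We apply Lemma \ref{lem:L2} to $\varphi$ and the vectors $h_{j,y}=G^yx_j$. These vanish on $A_1$, so $h_{j,y}\cdot\varphi=x_j\cdot v^y$. By \eqref{eq:good}, the jumps of $\varphi$ are at most $C\eps w_s\le\eta$. By \eqref{eq:dec}, the letter $(1,y)$ gives
\[
\Delta\varphi=D\sum_j\lambda_jh_{j,y}+O(F|u_A|),
\]
where $D$ is diagonal with entries in $[0,CF]$.

Suppose that $|x_j\cdot v^y|>\eta$ before $\tau$. Then $x_j$ is not supported on $A_2$, so $\lambda_j\le CH$ by \eqref{eq:dec}. Using \eqref{eq:dec} once more,
\[
\lambda_j\le\frac{\lambda_j|x_j\cdot v^y|}\eta\le\frac C\eta\Big(\sum_{c\text{ dying}}g(c)|v(c)|+H|v_A|\Big).
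\]
Putting these terms into the remainder, we get
\[
|r_s|\le CF|u_A|+\frac C\eta\sum_{c\text{ dying}}Fg(c)|v(c)|+\frac C\eta FH|v_A| .
\]
By \eqref{eq:good}, the squares of the first and third terms sum to at most $CM^2\eps w_t^2=Cw_t^2$. For the middle term, $F^2g(c)^2|v(c)|^2$ is at most a constant times the conditional variance of the increment of the martingale $Fg(c)$. Its expected sum is therefore at most $C\,\E(F_\tau H_\tau)^2\le CMw_t^4$. Lemma \ref{lem:L2} now gives
\[
\E|\varphi_\tau-\varphi_t|^2\le C\big(\eta^2+w_t^2+Mw_t^4/\eta^2\big)\le C\sqrt M\,w_t^2 .
\]
Outside an event of probability at most $\pi_t+2/M$, we have $\tau=\infty$ and $\varphi_\infty=0$. By \eqref{eq:CS}, $\limsup F_t^2/w_t^2\le CM^{-1/2}$. So $F=o(w)$ almost surely on $\cT$. Exchanging the agents gives $H=o(w)$. Since $w=F+H>0$, we conclude that $\Q(\cT)=0$. \qed

\subsection{Proof of Theorem \ref{thm:opt} and Proposition \ref{prop:sim}}\label{subsec:pfopt}

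\paragraph{Proof of Theorem \ref{thm:opt}.}
Here the model need not be reduced. In any belief protocol the likelihood of a history has the form $f(a)g(c)$, and the posteriors are given by \eqref{eq:m}. It suffices to show that weights and posteriors stay constant on indistinguishability classes. The history is then conditionally independent of $\theta$ given the two classes, and the posterior of agent $i$ equals $\E[\nu^*\mid[S_i],\text{history}]$. The statement about payoffs follows from Jensen's inequality.

For (i), let $\bar\cO$ be the closure in $\cD$ of $\{(sf,s'g):(f,g)\in\cO,\ s,s'>0\}$. By continuity, it is invariant under the $T_\sigma$, and on it weights and posteriors are constant on classes. If agent 1 announces the posterior $m$, then $f(a)$ is multiplied by
\[
\mathbf 1\{m_1(\cdot\mid a;g)=m\}=\lim_{k\to\infty}\prod_y\Big(\frac{m_1(y\mid a;g)}{m(y)}\Big)^{\lfloor km(y)\rfloor}.
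\]
The identity holds because the relative entropy of distinct distributions is positive. So exact announcements keep the weights in $\bar\cO$.

For (ii), let $a,a'$ be indistinguishable. After clearing denominators, the equation $m_1(y\mid a;g)=m_1(y\mid a';g)$ says that a quadratic form in $g$ vanishes. Restrict this form to class-constant $g$. It vanishes on the orbit of the reduced model, so it is zero by Lemma \ref{lem:indep}. The same holds for agent 2, so the classes form a stable pair.

For any stable pair, induction on time shows that in every belief protocol the weights and posteriors are constant on blocks. Applied to the classes, this proves (ii). Applied to the sampling protocol, it shows that every stable pair refines the classes. \qed

\paragraph{Proof of Proposition \ref{prop:sim}.}
This is a local stability argument in the style of \cite{SS00}. Let all three sets be $\{\pm1\}$, and let $p_0(y,a,c)=(1+r\,yac)/8$ with $0<r<1$. In the coordinates $x_1=\frac12\log\frac{f(1)}{f(-1)}$ and $x_2=\frac12\log\frac{g(1)}{g(-1)}$, a round with messages $(y_1,y_2)$ acts by
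\[
x_1'=x_1+y_1\operatorname{artanh}(r\tanh x_2),\qquad x_2'=x_2+y_2\operatorname{artanh}(r\tanh x_1).
\]
At $x=0$ the messages are independent fair signs. The derivative there is $\left(\begin{smallmatrix}1&ry_1\\ry_2&1\end{smallmatrix}\right)$, which has norm at most $2$. With probability $1/8$, two consecutive rounds are $(1,1)$ and $(-1,-1)$ in some order, and then the two-round derivative $J$ is $(1-r^2)$ times the identity. Hence
\[
\E\log\|J\|\le\tfrac18\log(1-r^2)+\log4 .
\]
Fix $r>1-\eps$ for which this is negative, and then $\alpha>0$ with $\E\|J\|^\alpha<1$.

For $p$ near $p_0$, the implicit function theorem gives a point $x^*(p)$ near $0$ at which the two types of each agent have equal posteriors. Every update fixes it. The updates and their probabilities are smooth in $(x,p)$. So there are $\gamma<1$ and an arbitrarily small $\kappa>0$ such that, for all $p$ near $p_0$, the position $x''$ after two rounds satisfies
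\[
\E|x''-x^*|^\alpha\le\gamma|x-x^*|^\alpha\qquad\text{whenever }|x-x^*|\le\kappa .
\]
The process starts at $x=0$. By the supermartingale inequality, with probability at least $1-(|x^*|/\kappa)^\alpha$ it stays in this ball at all even times and converges to $x^*$. As $p\to p_0$, we have $x^*\to0$, and the posterior at $x^*$ tends to the uniform distribution. A small neighborhood of $p_0$ therefore has the required properties. \qed

\section{Further discussions and future research directions}

\subsection{A comparison of the sampling and belief models}

It is shown in \cite{DMS22} that samples can outperform optimal actions, and that they match exact announcements for conditionally independent signals. Theorem \ref{thm:opt} and Example \ref{eg} place samples above both, for two agents taking turns.

The reason is that an exact announcement is irreversible. It deletes types, and the deleted types may have been the only means of separating those that remain. A sample only reweights types, by an invertible map, so an asymmetry is never lost in finite time. Propositions \ref{prop:unstable} and \ref{prop:neutral} show that an asymmetry relevant to $\theta$ is not lost in the limit either.

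Near a false consensus, a single speaker's update is a shear on the live weights and has determinant one. A simultaneous round need not have determinant one. This is the source of the contraction in Proposition \ref{prop:sim}.

\subsection{Open Problems}
\begin{itemize}
\item Does Theorem \ref{thm:main} hold for three or more agents, in public or on a network? Our proof uses that the deviations of each agent are linear in the weights of the other. For the parity of three bits the linearized updates are trivial.
\item We assume finite signal sets, a positive prior and a random order of speakers. What happens for continuous signals, for priors with zeros, or under strict alternation?
\item The exponential rate in Theorem \ref{thm:main} is random. What is the tail of the time needed to come within $\eps$ of $\nu^*$?
\end{itemize}

\appendix
\section{Omitted proofs}\label{app}

\paragraph{Proof of Lemma \ref{lem:prod}.}
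On compact subsets of $(0,\infty)$, both $x-1-\log x$ and $(\log x)^2$ are comparable to $(x-1)^2$. So $\log X_t$ is a martingale minus an increasing process comparable to $V_t$, and the martingale has predictable variation $O(V_t)$. This martingale converges on $\{V_\infty<\infty\}$ and is $o(V_t)$ on $\{V_\infty=\infty\}$ \cite[Section 4.5]{Dur19}. Both claims follow. \qed

\paragraph{Proof of Lemma \ref{lem:escape}.}
We use Furstenberg's theorem in the following form \cite{Fur63} (see also \cite[Chapters 6 and 7]{Via14}). Suppose that finitely many matrices of determinant one are drawn i.i.d.\ with positive probabilities. If the top Lyapunov exponent is not positive, then the matrices have a common invariant probability measure on projective space.

Let $\Pi_k=M_{\sigma_k}\cdots M_{\sigma_1}$. We claim that for some $N$,
\begin{equation}\label{eq:exp}
\E\log|\Pi_Nx|\ge1\qquad\text{for all unit vectors }x.
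\end{equation}
Otherwise choose a counterexample $x_N$ for each $N$, and average the laws of the directions of $\Pi_kx_N$ over $0\le k<N$. A weak limit of these averages is a stationary measure on projective space, under which the function $\E\log(|M_\sigma x|/|x|)$ has nonpositive integral. Some ergodic component has the same property. By the ergodic theorem, almost every direction for that component has nonpositive growth rate. These directions span an invariant subspace, on which the top exponent is therefore nonpositive.

Pass to a minimal nonzero invariant subspace of it. There the $M_\sigma$ are unipotent, so Furstenberg's theorem gives a common invariant measure on its projective space. Under the powers of a unipotent matrix, every direction converges to the direction of a fixed vector. By Poincar\'e recurrence, the measure is carried by directions of vectors fixed by all $M_\sigma$. Minimality now forces all $M_\sigma$ to be the identity on the subspace, contrary to hypothesis. This proves \eqref{eq:exp}.

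Since $\log|\Pi_Nx|$ is bounded over unit vectors, for small $\alpha>0$ we have $\E|\Pi_Nx|^{-\alpha}\le(1-\alpha/2)|x|^{-\alpha}$. Take $\eta_0$ small. Then each step before $\tau$ changes $|X|$ by a bounded factor, and $N$ such steps reproduce the matrix product with arbitrarily small relative error. So for some $\gamma<1$ the process
\[
\gamma^{-k}|X_{kN}|^{-\alpha}\mathbf 1\{\tau\ge kN\}
\]
is a nonnegative supermartingale. Its convergence gives the first conclusion, and the maximal inequality gives the second. \qed

\paragraph{Proof of Lemma \ref{lem:L2}.}
Let $L$ be the span of a subset $\cH'\subseteq\cH$. The vectors $Dx$, with $x\in L$ and $D$ diagonal and nonnegative, form a finite union of closed faces of orthants. If $Dx\ne0$ then $x\cdot Dx>0$, so this closed cone meets $L^\perp$ only at $0$. By compactness, $|Dx|\le C\sum_{h\in\cH'}|h\cdot Dx|$. It follows that
\[
|\Delta\varphi_s|^2\le C\sum_{h\in\cH}\mathbf 1\{|h\cdot\varphi_s|\le\eta\}(h\cdot\Delta\varphi_s)^2+C|r_s|^2\qquad(s<\tau).
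\]
Assume first that $\tau$ is bounded, and let $V$ be the left side of \eqref{eq:L2}. Put $b=(1+\max_{h}|h|)\eta$. Let $\psi$ be the convex $C^1$ function that equals $x^2/2$ on $[-b,b]$ and is affine on each side of that interval. It is $b$-Lipschitz. By the bound on the jumps and the martingale property,
\[
\tfrac12\,\E\sum_{s<\tau}\mathbf 1\{|h\cdot\varphi_s|\le\eta\}(h\cdot\Delta\varphi_s)^2\le\E\psi(h\cdot\varphi_\tau)-\psi(h\cdot\varphi_0)\le C\eta\sqrt V .
\]
Hence $V\le C\eta\sqrt V+C\,\E\sum_{s<\tau}|r_s|^2$, which implies \eqref{eq:L2}. The general case follows by monotone convergence. \qed

\end{document}
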